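\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator*{\maximize}{maximize}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\dist}{dist}
\def\bE{{\mathbb{E}}}
\def\SDP{{\mathrm{SDP}}}
\def\topk{{\text{top}_k^+}}

\title{Global guarantees for the randomized Locale algorithm\\ against sparse semidefinite solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
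The Locale algorithm of Wang and Kolter approaches the semidefinite relaxation of modularity by coordinate ascent on nonnegative unit vectors with at most $k$ nonzero entries. It was proposed for semidefinite programs with sparse solutions, but was only known to approach stationary points. We prove a global guarantee on every weighted graph, for the version that starts from singletons and updates uniformly random nodes. After $O(\epsilon^{-2}\log 2s)$ sweeps, its expected value is at most $\epsilon$ below that of any feasible matrix with at most $s$ nonzeros per row, provided that $k$ and the effective number of nodes are at least $(2s)^{O(1/\epsilon^2)}$. Against partitions into communities of size at most $s$, the critical cardinality is $s^{2\pm o(1)}$. For $\gamma>2$ and enough effective nodes and sweeps, $k=s^\gamma$ attains a fraction $(\gamma-2)/(\gamma-1)$ of their modularity, up to $o(1)$. With $k\le s^2/\log^{85}s$, the value can stay at $o(1)$ forever although such a partition has modularity $1-o(1)$. On unweighted graphs of bounded degree, constant cardinality and constantly many sweeps reach every fixed accuracy if and only if the relaxation has near-optimal solutions that are sparse on average.
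\end{abstract}

\section{Introduction}
A standard way to find communities in a large network is to maximize modularity \citep{newman2004} with the Louvain or Leiden method \citep{blondel2008,traag2019}. Both rely on moving one node at a time to its best community, and these moves stall easily. Wang and Kolter \citep{wang2020} let each node hold a weighted mixture of up to $k$ communities. Their \emph{Locale} algorithm reaches much higher values than greedy moves, and on small networks it matches the optimum of a semidefinite program (SDP). They attributed this to the sparsity of the SDP solution, and suggested that sparsity could replace low rank as a route to scalable solvers.

This explanation has had no proof. The known convergence results concern stationarity \citep{wang2020,zhang2018}, which says nothing about the value reached. Indeed, for every $k$, Locale has fixed points of value near $0$ on graphs with a partition into small communities of modularity near $1$ (Section~\ref{sec:lower}). There is also a mismatch between feasible sets: Locale only produces completely positive matrices, while the SDP ranges over a strictly larger cone.

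In this paper, we show that the explanation is correct in a quantitative form. We study Locale with the singleton start and uniformly random updates, the order used in the convergence theorem of \citep{wang2020}. Let $K$ be the smaller of $k$ and the effective number of nodes, which equals $n$ for a regular graph. On every weighted graph with $K\ge2$, and for every feasible $X$ with at most $s$ nonzeros per row, the embedding $V^{(T)}$ after $T$ sweeps satisfies
\begin{equation}\label{eq:intro}
 \bE\,Q(V^{(T)})\;\ge\;Q(X)-O\left(\sqrt{\frac{\log 2s}{\log K}+\frac{\log 2s}{T}}\right),
\end{equation}
where $Q$ is the modularity objective. The algorithm needs no information about the support of $X$. When $X$ is completely positive, for instance a partition, the square root can be removed.

Our second contribution locates the cardinality that the algorithm needs in the worst case. Against communities of size $s$, any fixed power $k=s^\gamma$ with $\gamma>2$ secures a constant fraction of the modularity, up to $o(1)$, when the effective number of nodes is at least $k$. Slightly below $k=s^2$, the algorithm can fail completely. We also show that the number of sweeps in our bound for partitions has the optimal order, and that on unweighted bounded-degree graphs an averaged form of sparsity is necessary for success in constantly many sweeps.

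To our knowledge, these are the first guarantees on the value that Locale reaches. They are informative when $s$ is at most a small power of the effective number of nodes. They concern the embedding phase, and we do not analyze cyclic update orders, greedy rounding, or the multi-level scheme.

\section{Background and related work}

\paragraph{Notation.}
A graph has $n$ nodes and a symmetric weight matrix $A=(a_{ij})\ge0$, with loops allowed. The degrees $d_i=\sum_ja_{ij}$ are positive and sum to $2m$. We put
\[
 w_{ij}=\frac{a_{ij}}{2m},\qquad \pi_i=\frac{d_i}{2m},\qquad n_*=\frac1{\sum_i\pi_i^2},\qquad K=\min(k,n_*).
\]
We call $n_*$ the \emph{effective number of nodes}. It is at least $2m/\max_id_i$. We write $\norm{\cdot}$ for the Euclidean norm, $\card(\cdot)$ for the number of nonzeros, and $e(t)$ for a basis vector. The map $\topk$ keeps the $k$ largest positive entries of a vector and zeroes the rest. Ties may be broken by any rule that does not look at future updates. A matrix is \emph{completely positive} if it equals $U^TU$ for an entrywise nonnegative $U$. Logarithms are natural, and $C$ denotes an absolute constant that may change between statements.

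\paragraph{Modularity and its relaxation.}
For a symmetric matrix $X$, define its \emph{coverage} and its modularity by
\[
 \cov(X)=\sum_{ij}w_{ij}x_{ij},\qquad Q(X)=\cov(X)-\pi^TX\pi .
\]
If $x_{ij}$ indicates that $i$ and $j$ share a community, then $Q(X)$ is the modularity of that partition. We denote by $\SDP(G)$ the value of
\begin{equation}\label{eq:sdp}
 \maximize_X\;Q(X),\quad\text{s.t. }X\succeq0,\;X\ge0,\;\diag(X)=1 .
\end{equation}
Since $Q(X)\le\cov(X)$ for $X\succeq0$, a guarantee against coverage is also a guarantee against modularity. Rounding a solution of \eqref{eq:sdp} approximates the maximum modularity with additive error $0.42084$ \citep{kawase2021}, recently improved to $0.3790$ \citep{garcia2026}. These results take the SDP solution as given. For local moves, there are recovery results \citep{cohen2020} and obstructions \citep{bhamidi2026} in stochastic block models, and structural guarantees such as connectivity on general graphs \citep{traag2019}.

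\paragraph{Low-cardinality embeddings.}
An embedding $V$ consists of nonnegative unit columns $v_1,\dots,v_n$ with $\card(v_i)\le k$, and $Q(V)$ means $Q(V^TV)$. We call the coordinates \emph{labels}. Locale starts from $v_i=e(i)$. An update of node $i$ replaces $v_i$ by
\begin{equation}\label{eq:update}
 v_i^+=\frac{\topk(g_i)}{\norm{\topk(g_i)}},\qquad\text{where }\;g_i=\sum_{j\ne i}(w_{ij}-\pi_i\pi_j)\,v_j .
\end{equation}
As in \citep{wang2020}, an unused label is always available, so if $g_i\le0$ then $v_i^+=e(t)$ for a label $t$ with $(g_i)_t=0$. The update maximizes $Q$ over $v_i$, and for $k=1$ it is the greedy local move. A \emph{sweep} consists of $n$ updates at independent uniformly random nodes, and takes expected time $O(\card(A)\,k\log 2k)$. We write $V^{(T)}$ for the embedding after $T\ge1$ sweeps.

The same constraints, with a fixed number of labels, appear earlier in work of Zhang, Liu, Wen and Zhang \citep{zhang2018}. They bound the stationarity error of a proximal method, and the misclassification rate of the global optimizer in block models.

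\paragraph{Low-rank and local methods for SDP.}
The Burer--Monteiro method \citep{burer2003} rests on the rank bounds of Barvinok and Pataki \citep{barvinok1995,pataki1998}. With diagonal constraints alone, local optima of moderate rank are nearly optimal \citep{mei2017}, and variants of coordinate ascent have global guarantees \citep{wang2017,erdogdu2018}. These analyses do not cover sign or cardinality constraints. Fan and Montanari \citep{fan2017} design local algorithms that approximate the bisection SDP on sparse random graphs. Here the algorithm is an existing heuristic and the graph is arbitrary.

\paragraph{Entropy methods.}
Our potential function is inspired by the analyses of multiplicative updates by Arimoto \citep{arimoto1972} and Cover \citep{cover1984}, and by the Donsker--Varadhan formula for a principal eigenvalue \citep{donsker1975}. We also use Gibbs states, a standard tool for SDPs \citep{arora2007,cai2025}. The idea that a heat kernel turns many large eigenvalues into localized nonnegative vectors comes from Arora, Barak and Steurer \citep{abs2010}.

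\section{Global guarantees for the Locale algorithm}
In this section, we first compare Locale with sparse completely positive matrices. We then extend the comparison to sparse semidefinite matrices, and finally apply it to graphs of bounded degree.

\subsection{Competing with completely positive solutions}
The first result covers every partition with communities of size at most $s$. It also covers every embedding, of any cardinality, in which each node overlaps with at most $s$ nodes.

\begin{theorem}\label{thm:cp}
Let $X$ be completely positive, with unit diagonal and all row sums at most $s$. Let $K\ge2$. If $K\ge s^2\log^2K$, then
\begin{equation}\label{eq:cp}
 \bE\,Q(V^{(T)})\ge\cov(X)-\big(2+\cov(X)\log s\big)\left(\frac1{\log\frac{K}{s\log^2K}}+\frac1{2T}\right)-\frac3{\log K}.
\end{equation}
Consequently, for every $K\ge2$,
\begin{equation}\label{eq:cpsimple}
 \bE\,Q(V^{(T)})\ge\cov(X)-C\log(2s)\left(\frac1{\log K}+\frac1T\right).
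\end{equation}
\end{theorem}

In particular, if $K\ge s^\gamma$ for a fixed $\gamma>2$, and if $s$ and $T/\log s$ tend to infinity, then
\begin{equation}\label{eq:ratio}
 \bE\,Q(V^{(T)})\ge\frac{\gamma-2}{\gamma-1}\,\cov(X)-o(1).
\end{equation}

The proof is in Appendix~\ref{proof:cp}. To see the idea, let $X$ be a partition, and let $y_i$ be the total weight that $v_i$ gives to labels that started in the community of $i$. At the start $y_i=1$, and always $y_i\le\sqrt s$. Without truncation and without the term $\pi_i\pi_j$, a weighted average of $\log y_i$ would grow at a rate of about $\cov(X)-Q(V)$ per sweep. A gap of $\epsilon$ could then last for only $O(\epsilon^{-1}\log s)$ sweeps.

Truncation can erase labels and send $\log y_i$ to $-\infty$. We therefore cut the logarithm off at a floor slightly above $s/\sqrt K$. Nodes at the floor contribute no growth, but the potential itself bounds their total weight. The comparison between this loss and the growth produces the exponent $2$.

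\subsection{From semidefinite to completely positive solutions}
A general feasible matrix has no nonnegative factor, so the argument above does not apply to it directly. We replace it by a completely positive matrix. For this we need only a weak notion of sparsity,
\[
 \sigma(X)=\sum_i\pi_i\sum_jx_{ij}^2 .
\]
For a feasible $X$, the entries lie in $[0,1]$. Hence $\sigma(X)$ is at most the largest row sum, which is at most the largest number of nonzeros in a row.

\begin{lemma}\label{lemma:gibbs}
Let $X\succeq0$ have unit diagonal and $\sigma(X)\le s$. For every $B>0$, there is a completely positive $Y$ with unit diagonal, row sums at most $e^{2B}$, and
\[
 \cov(Y)\ge\cov(X)-\frac{2+3\log s}{B}.
\]
\end{lemma}

The proof is in Appendix~\ref{proof:gibbs}. Together with Theorem~\ref{thm:cp}, it gives our main result, which contains \eqref{eq:intro}.

\begin{theorem}\label{thm:main}
Let $K\ge2$. For every $X\succeq0$ with unit diagonal and $\sigma(X)\le s$,
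\[
 \bE\,Q(V^{(T)})\ge\cov(X)-C\sqrt{\log(2s)\left(\frac1{\log K}+\frac1T\right)} .
\]
\end{theorem}
\begin{proof}
Let $\delta=1/\log K+1/T$, so that $\delta<3$. Apply \eqref{eq:cpsimple} to the matrix $Y$ of Lemma~\ref{lemma:gibbs}. The total loss is at most $C(1+B)\delta+3\log(2s)/B$. Take $B=\sqrt{\log(2s)/\delta}$.
\end{proof}

Suppose that \eqref{eq:sdp} has an $\epsilon$-optimal solution with $\sigma(X)\le s$, and that $k$ and $n_*$ are at least $(2s)^{C/\epsilon^2}$. Then $\lceil C\epsilon^{-2}\log 2s\rceil$ sweeps return an exactly feasible point with expected error at most $2\epsilon$. For fixed $\epsilon$, $s=n^{o(1)}$ and $n_*\ge n^{\Omega(1)}$, the smallest such $k$ gives expected running time $\card(A)\,n^{o(1)}$.

\subsection{Application to graphs of bounded degree}
On graphs of bounded degree, sparsity determines exactly when Locale approximates the SDP in constantly many sweeps.

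\begin{corollary}\label{cor:iff}
Let $G_n$ be simple unweighted graphs with $n\to\infty$ nodes and degrees between $1$ and a fixed $\Delta$. The following are equivalent.
\begin{enumerate}[label=(\roman*),nosep]
\item For every $\epsilon>0$ there are $k$ and $T$ such that $\bE\,Q(V^{(T)})\ge\SDP(G_n)-\epsilon$ for all large $n$.
\item For every $\epsilon>0$ there is an $s$ such that, for all large $n$, some feasible $X$ has $\sigma(X)\le s$ and $Q(X)\ge\SDP(G_n)-\epsilon$.
\end{enumerate}
\end{corollary}

The condition holds for families as different as planar graphs and random regular graphs.

\begin{corollary}\label{cor:examples}
Fix $\epsilon>0$ and $\Delta\ge3$. In each of the following cases, $k$ and $T$ can be chosen independently of $n$.
\begin{enumerate}[label=(\alph*),nosep]
\item On all sufficiently large simple unweighted graphs that have degrees between $1$ and $\Delta$ and exclude a fixed minor, $\bE\,Q(V^{(T)})\ge1-\epsilon$. Rounding $V^{(T)}$ by correlated sampling \citep{kleinberg2002} gives a partition with expected modularity at least $1-\sqrt{8\epsilon}$.
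\item A uniformly random $\Delta$-regular graph $G$ satisfies $\bE\,Q(V^{(T)})\ge\SDP(G)-\epsilon$ with probability tending to one.
\end{enumerate}
\end{corollary}

Both corollaries are proved in Appendix~\ref{proof:cor}.

\section{Lower bounds}\label{sec:lower}
In this section, we examine the cardinality, the number of sweeps and the initialization in turn. In all examples, $n_*$ can be made arbitrarily large, so that $K=k$.

\paragraph{The cardinality threshold.}
A partition can be stored with $k=1$, and a community of size $s$ starts with only $s$ labels. Nevertheless, the exponent $2$ in \eqref{eq:ratio} cannot be lowered.

\begin{theorem}\label{thm:lower}
For every sufficiently large integer $s$, there are weighted graphs with arbitrarily large $n_*$ that have the following properties.
\begin{enumerate}[label=(\roman*),nosep]
\item Some partition into communities of size at most $s$ has modularity $1-O(1/\log^2s)$.
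\item For every $k\le s^2/\log^{85}s$ and every $T$, we have $\bE\,Q(V^{(T)})=O(1/\log^2s)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{proof:lower}, and we have not optimized the logarithmic factor. In the construction, a dense set of small volume quickly agrees on $k$ labels, each of weight about $1/\sqrt k$. It passes them to nodes whose own community offers labels of weight about $1/s$. When $\sqrt k$ is well below $s$, the wrong labels fill all $k$ slots and remain there.

The case $k=1$ is the greedy local move procedure. On these graphs it stays at value $o(1)$, while by \eqref{eq:ratio} Locale comes arbitrarily close to $1$ with a cardinality polynomial in $s$.

\paragraph{The number of sweeps.}
The term $\log(2s)/T$ in \eqref{eq:cpsimple} is also needed, however large the cardinality is.

\begin{proposition}\label{prop:time}
Let $s\ge4$ be even and $0<\epsilon\le1/2$. There are weighted graphs with arbitrarily large $n_*$ on which a partition into communities of size $s$ has modularity at least $1-\epsilon/4$, while for all $k$ and $T$,
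\[
 \bE\,Q(V^{(T)})\le1-\epsilon+\frac{e^{4\epsilon T}}{s-2}.
\]
\end{proposition}

Thus error $\epsilon/2$ requires $T\ge\frac1{4\epsilon}\log\frac{\epsilon(s-2)}4$. The proof is in Appendix~\ref{proof:time}.

\paragraph{The initialization.}
Our guarantees fail from an arbitrary starting point. Take the Cartesian product of a clique on $s\ge2$ nodes with a cycle of length $h\ge3$, and give each of the $s$ cycles its own label. The entry of $g_i/\pi_i$ at the label of $i$ is $\frac2{s+1}-\frac1s+\frac1n>0$. At every other used label, it is $\frac1{s+1}-\frac1s<0$. So this is a fixed point for every $k$, and its value is $\frac2{s+1}-\frac1s<\frac1s$. The partition into cliques has modularity $\frac{s-1}{s+1}-\frac1h$.

\section{Conclusion}
In this paper, we have shown that randomized Locale, started from singletons, competes with every semidefinite solution that is sparse relative to the cardinality and to the effective number of nodes. Polynomial cardinality and logarithmically many sweeps, both in terms of the sparsity, suffice for any fixed accuracy. Against communities of size $s$, a constant-factor guarantee begins at cardinality $s^{2\pm o(1)}$.

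We leave open whether the square root in Theorem~\ref{thm:main} is necessary, whether the ratio in \eqref{eq:ratio} is optimal for $\gamma>2$, and whether cyclic orders admit similar bounds. Our worst-case cardinalities are also far above the value $k=8$ that works well in the experiments of \citep{wang2020}.

\section{Broader impact}
This work analyzes an existing algorithm and introduces no new application. Its guarantees concern an objective value. A high value does not certify that the communities are meaningful, since the relaxation has a substantial value even on random regular graphs.

\newpage
\appendix
\section{Proof of Theorem~\ref{thm:cp}}\label{proof:cp}
We separate the diagonal terms, which are constant. Put
\[
 \rho=\sum_{i\ne j}w_{ij}x_{ij},\qquad Q^\circ(V)=\sum_ig_i^Tv_i .
\]
Then $0\le\rho\le\cov(X)$ and $Q^\circ\le1$, and $Q^\circ=0$ at the start. Moreover,
\begin{equation}\label{eq:diag}
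 \cov(X)-Q(V)=\rho-Q^\circ(V)+1/n_* .
\end{equation}
For a function $F$ of the embedding, let $\mathcal DF$ be the sum over $i$ of the change in $F$ caused by updating node $i$. The expected change in one random update is $\mathcal DF/n$.

\paragraph{The update.}
Let $\lambda_i=\norm{\topk(g_i)}$. Whether or not $g_i\le0$, we have $\lambda_iv_i^+=\topk(g_i)$ and $g_i^Tv_i^+=\lambda_i$. Updating $i$ increases $Q^\circ$ by $2(\lambda_i-g_i^Tv_i)\ge0$, so
\begin{equation}\label{eq:driftQ}
 \mathcal DQ^\circ=2\Big(\sum_i\lambda_i-Q^\circ\Big).
\end{equation}
Since $0\le\topk(g_i)\le\sum_{j\neq i}w_{ij}v_j$ entrywise, $\lambda_i\le\pi_i$. A positive entry discarded by $\topk$ is no larger than any of the $k$ retained entries, so it is at most $\lambda_i/\sqrt k$. Let $z=\sum_j\pi_jv_j$, which has norm at most $1$. We obtain the entrywise inequality
\begin{equation}\label{eq:entry}
 \lambda_iv_i^++\pi_i\zeta\;\ge\;\sum_{j\ne i}w_{ij}v_j,\qquad\text{where }\;\zeta=z+k^{-1/2}\mathbf 1 .
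\end{equation}

\paragraph{The potential.}
Write $X=U^TU$, where $U\ge0$ has unit columns $u_1,\dots,u_n$ with entries $u_{ic}$. For a vector $v$ indexed by labels, let $\bar v$ be its restriction to the labels $1,\dots,n$. Below, all sums range over index pairs $(i,c)$ and $(j,c)$ with $u_{ic},u_{jc}>0$ and $i\ne j$. Define
\[
 y_{ic}=\frac{(U\bar v_i)_c}{u_{ic}},\qquad \phi_{ijc}=w_{ij}u_{ic}u_{jc},\qquad \omega_{ic}=\sum_j\phi_{ijc}.
\]
The array $\phi$ is symmetric in $i$ and $j$, and $\sum_{ic}\omega_{ic}=\rho$. At the start, $y_{ic}=1$. Set
\[
 \theta=\frac{s\log K}{\sqrt K},\qquad L=\log\frac{\sqrt s}{\theta}=\frac12\log\frac K{s\log^2K}.
\]
The hypothesis gives $\theta\le1$. It also gives $L>0$, using $K>\log^2K$ when $s=1$. Let $\hat y_{ic}=\max(y_{ic},\theta)$, and define
\[
 \Phi=\sum_{ic}\omega_{ic}\log\hat y_{ic},\qquad
 b=\sum_{y_{ic}\le\theta}\omega_{ic},\qquad
 \Psi=\rho\log\sqrt s+\frac1e-\Phi+\frac{1-Q^\circ}2 .
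\]
At the start $\Phi=0$, so the initial value of $\Psi$ is at most $(2+\rho\log s)/2$.

The entries of $X$ lie in $[0,1]$, so every row has norm at most $\sqrt s$. Hence
\[
 \sum_{ic}\omega_{ic}y_{ic}\le\sum_{i\ne j}w_{ij}\,u_j^TU\bar v_i=\sum_{i\ne j}w_{ij}(X\bar v_i)_j\le\sqrt s .
\]
Apply $\log y\le\log\sqrt s+y/(e\sqrt s)$ to the terms of $\Phi$ with $y_{ic}>\theta$. This gives $\Phi\le b\log\theta+(\rho-b)\log\sqrt s+1/e$, and therefore
\begin{equation}\label{eq:floor}
 \Psi\ge bL\ge0
\end{equation}
for every embedding.

\paragraph{The drift.}
Let $y_{ic}^+$ and $\hat y_{ic}^+$ be the values after updating $i$. Restrict \eqref{eq:entry} to the first $n$ labels, apply $U$, and multiply coordinate $c$ by $u_{ic}$. With $f_{ic}=\pi_iu_{ic}(U\bar\zeta)_c\ge0$, we get
\[
 \lambda_iu_{ic}^2\,y_{ic}^++f_{ic}\ge\sum_j\phi_{ijc}\,y_{jc}.
\]
If $y_{jc}\le\theta$, then $\log(\hat y_{ic}^+/\hat y_{jc})\ge0$. For the other $j$, we use $\log x\ge1-1/x$. Since $\hat y_{ic}^+$ is at least both $y_{ic}^+$ and $\theta$,
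\begin{equation}\label{eq:onestep}
 \sum_j\phi_{ijc}\log\frac{\hat y_{ic}^+}{\hat y_{jc}}
 \ge\sum_{j:\,y_{jc}>\theta}\phi_{ijc}\Big(1-\frac{y_{jc}}{\hat y_{ic}^+}\Big)
 \ge\sum_{j:\,y_{jc}>\theta}\phi_{ijc}-\lambda_iu_{ic}^2-\frac{f_{ic}}\theta .
\end{equation}
The operator norm of $X$ is at most its largest row sum. Thus
\[
 \sum_{ic}f_{ic}=\pi^TX\bar z+\frac{\pi^TX\mathbf 1}{\sqrt k}\le\frac s{\sqrt{n_*}}+\frac s{\sqrt k}\le\frac{2\theta}{\log K}.
\]
Now sum \eqref{eq:onestep} over $i$ and $c$. By the symmetry of $\phi$, the left side becomes $\sum_{ic}\omega_{ic}\log(\hat y_{ic}^+/\hat y_{ic})=\mathcal D\Phi$. So
\[
 \mathcal D\Phi\ge\rho-b-\sum_i\lambda_i-\frac2{\log K}.
\]
When we add half of \eqref{eq:driftQ}, the $\lambda_i$ cancel. Using \eqref{eq:floor}, we arrive at
\begin{equation}\label{eq:driftPsi}
 \mathcal D\Psi\le\frac\Psi L-\Big(\rho-\frac2{\log K}-Q^\circ\Big).
\end{equation}

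\paragraph{Solving the recursion.}
Let $\psi_t$ be the expectation of $\Psi$ after $t$ updates, and let $D=\rho-2/\log K-\bE\,Q^\circ(V^{(T)})$. As $Q^\circ$ never decreases, \eqref{eq:driftPsi} gives
\[
 \psi_{t+1}\le\Big(1+\frac1{nL}\Big)\psi_t-\frac Dn\qquad(0\le t<nT).
\]
With $a=(1+\frac1{nL})^{nT}\ge1+T/L$, it follows that $0\le\psi_{nT}\le a\psi_0-(a-1)LD$. Therefore
\[
 D\le\frac{\psi_0}L\Big(1+\frac1{a-1}\Big)\le\frac{2+\rho\log s}2\Big(\frac1L+\frac1T\Big).
\]
Together with \eqref{eq:diag} and $1/n_*\le1/\log K$, this proves \eqref{eq:cp}.

If $K\ge(2s)^{16}$, then $\log^2K\le\sqrt K$. The hypothesis of \eqref{eq:cp} then holds and $K/(s\log^2K)\ge K^{7/16}$, which gives \eqref{eq:cpsimple}. For smaller $K$, \eqref{eq:cpsimple} holds with $C=32$ because $\cov(X)-Q(V)\le2$. \qed

\section{Proof of Lemma~\ref{lemma:gibbs}}\label{proof:gibbs}

\paragraph{Grouping by degree.}
Cut the real line into intervals of length $B$ with a uniformly random shift, and group the nodes by the interval that contains $\log\pi_i$. Nodes $i$ and $j$ are separated with probability at most $|\log(\pi_i/\pi_j)|/B$. For $w_{ij}>0$, let $p_{ij}=w_{ij}/\pi_i$. Since $w_{ij}\le\pi_j$ and $\log x\le\sqrt x$,
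\[
 \log(\pi_i/\pi_j)\le\log(1/p_{ij})\le\log s+(sp_{ij})^{-1/2}.
\]
Charge each separated pair to its endpoint of larger degree. The expected sum of $w_{ij}|x_{ij}|$ over separated ordered pairs is at most
\[
 \frac2B\Big(\log s+\frac1{\sqrt s}\sum_{ij}\pi_i\sqrt{p_{ij}}\,|x_{ij}|\Big)\le\frac{2(\log s+1)}B ,
\]
by Cauchy--Schwarz and $\sigma(X)\le s$. Fix a shift that achieves this bound.

Let $M_{ij}=w_{ij}/\sqrt{\pi_i\pi_j}$ for $i,j$ in the same group, and $M_{ij}=0$ otherwise. With $\Pi=\diag(\pi)$ and $P=\Pi^{1/2}X\Pi^{1/2}$, we have
\begin{equation}\label{eq:bucket}
 \tr(MP)\ge\cov(X)-2(\log s+1)/B .
\end{equation}

\paragraph{The Gibbs state.}
For diagonal $\Gamma$, Jensen's inequality gives $\exp(BM-\Gamma)_{ii}\ge e^{BM_{ii}-\Gamma_{ii}}\ge e^{-\Gamma_{ii}}$. Hence the function $\tr\exp(BM-\Gamma)+\tr(\Pi\Gamma)$ is coercive in $\Gamma$. At a minimizer, $R=\exp(BM-\Gamma)$ has diagonal $\pi$. Define
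\[
 Y=\Pi^{-1/2}R\,\Pi^{-1/2}=U^TU,\qquad\text{where }\;U=\exp\big(\tfrac12(BM-\Gamma)\big)\Pi^{-1/2}.
\]
On matrices with nonnegative off-diagonal entries, the exponential is entrywise nonnegative and entrywise monotone. This follows from the power series after adding a multiple of the identity. So $Y$ is completely positive, and its diagonal is $1$.

\paragraph{Coverage.}
Klein's inequality states that $\tr(S\log S)\ge\tr(S\log S')$ for $S\succeq0$ and $S'\succ0$ of trace one. We apply it to $(P,R)$ and to $(R,\Pi)$. Both $P$ and $R$ have diagonal $\pi$, so
\[
 \tr(P\log P)\ge B\tr(MP)-\tr(\Pi\Gamma),\qquad
 B\tr(MR)-\tr(\Pi\Gamma)\ge\tr(P\log\Pi).
\]
Let $(\mu_a,f_a)$ be the eigenpairs of $P$ with $\mu_a>0$, with the $f_a$ orthonormal. The numbers $\mu_af_a(i)^2$ form a probability distribution on pairs $(a,i)$. Combining the two inequalities and using Jensen's inequality,
\[
 B\tr\big(M(P-R)\big)\le\sum_{a,i}\mu_af_a(i)^2\log\frac{\mu_a}{\pi_i}\le\log\tr(P^2\Pi^{-1})=\log\sigma(X).
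\]
Since $Y\ge0$, we have $\cov(Y)\ge\tr(MR)$. The coverage bound now follows from \eqref{eq:bucket}.

\paragraph{Row sums.}
The matrix $R$ is block diagonal over the groups. Fix a group and let $p$ be its largest $\pi_i$. In this group $e^{-\Gamma_{ii}}\le R_{ii}\le p$, so $R\le p\exp(BM)$ entrywise on the block. Also $p/\pi_j\le e^B$ in the group, and $M\sqrt\pi\le\sqrt\pi$ entrywise. For $i$ in the group, we conclude that
\[
 \sum_jY_{ij}=\frac1{\sqrt{\pi_i}}\sum_j\frac{R_{ij}}{\pi_j}\sqrt{\pi_j}\le\frac{e^B}{\sqrt{\pi_i}}\big(\exp(BM)\sqrt\pi\big)_i\le e^{2B}.
\]
This completes the proof. \qed

\section{Proofs of Corollaries~\ref{cor:iff} and~\ref{cor:examples}}\label{proof:cor}
In both corollaries $n_*\ge n/\Delta$, so $K=k$ for fixed $k$ and large $n$.

\paragraph{Corollary~\ref{cor:iff}.}
Theorem~\ref{thm:main} shows that (ii) implies (i). For the converse, let $X$ be the expected Gram matrix of $V^{(T)}$. It is feasible and $Q(X)=\bE\,Q(V^{(T)})$, so it suffices to bound its row sums independently of $n$.

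When an update gives a label to a node, either a neighbor holds that label or no other node does. Call the second case a \emph{birth}, and count the initial assignments as births too. A label held by $i$ at the end can be traced back to a birth along a \emph{chain}. This is a walk $i=i_0,\dots,i_\ell$ in which $i_0,\dots,i_{\ell-1}$ were updated at strictly decreasing times. At a birth no other node holds the label, so all its final holders trace back to the same birth.

Hence if $i$ and $j$ share a label, one of them starts a chain of length $\ell=\lceil\dist(i,j)/2\rceil$. A union bound over walks and update times gives
\[
 x_{ij}\le2\Delta^\ell\binom{nT}\ell n^{-\ell}\le2(\Delta T)^\ell/\ell! .
\]
For fixed $i$, each $\ell$ arises from at most $2\Delta^{2\ell}$ nodes $j$. So $\sigma(X)\le4e^{\Delta^3T}$. \qed

\paragraph{Corollary~\ref{cor:examples}(a).}
A graph on $n$ nodes that excludes a fixed minor has a set of $O(\sqrt n)$ nodes whose removal leaves components of size at most $2n/3$ \citep{ast1990}. Applying this recursively gives a partition into parts of size at most $s$ that cuts $O(\Delta n/\sqrt s)$ edges. For a large constant $s$, its coverage is at least $1-\epsilon/2$, and the first claim follows from \eqref{eq:cpsimple}.

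For the rounding, let $p_i$ be the probability vector with entries $(v_i)_t^2$. The scheme of \citep{kleinberg2002} gives each node $i$ a label with law $p_i$, such that $i$ and $j$ get different labels with probability at most
\[
 \norm{p_i-p_j}_1\le\norm{v_i-v_j}\,\norm{v_i+v_j}\le\sqrt{8(1-v_i^Tv_j)} .
\]
They get the same label with probability at most $\sum_t\min(p_{it},p_{jt})\le v_i^Tv_j$. Put $a=1-\cov(V^TV)$ and $\nu=\norm{V\pi}^2$, both in $[0,1]$. Given $V$, the expected modularity falls short of $1$ by at most
\[
 \sqrt{8a}+\nu\le\sqrt{8(a+\nu)}=\sqrt{8(1-Q(V))}.
\]
Taking expectations and using concavity proves the second claim. \qed

\paragraph{Corollary~\ref{cor:examples}(b).}
With probability tending to one, the second largest adjacency eigenvalue is at most $2\sqrt{\Delta-1}+o(1)$ \citep{friedman2008}. Since feasible matrices have trace $n$, this gives $\SDP(G)\le2\sqrt{\Delta-1}/\Delta+o(1)$.

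For the lower bound we use the Alon--Boppana test vectors \citep{nilli1991}. Fix $r$, and let $u_i$ be the unit vector whose entry $t$ is proportional to $(\Delta-1)^{-\dist(i,t)/2}$ for $\dist(i,t)\le r$ and is zero otherwise. The Gram matrix is completely positive, with row sums at most $\Delta^{2r+1}$. With probability tending to one, all but $o(n)$ edges $ij$ have a tree as their $(r+1)$-neighborhood. For these edges,
\[
 u_i^Tu_j=\frac{2r/\sqrt{\Delta-1}}{1+r\Delta/(\Delta-1)}\ge\frac{2\sqrt{\Delta-1}}\Delta\cdot\frac r{r+1}.
\]
Choose $r$ large, and then choose $k$ and $T$ by \eqref{eq:cpsimple}. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{proof:lower}

\paragraph{Removing the null model.}
Let $H$ be a loopless graph with weights $a^0_{ij}$, and normalized weights and degrees $w^0$ and $\pi^0$. For $h\ge2$, define $H^{[h]}$ on $h$ disjoint copies of its nodes by
\[
 w_{ij}=\Big(1-\frac1h\Big)\frac{w^0_{ij}}h+\frac{\pi^0_i\pi^0_j}{h^2}
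\]
within a copy, including $i=j$, and by $w_{ij}=0$ across copies. Then $\pi_i=\pi_i^0/h$ and $n_*\ge h$. The coefficient $w_{ij}-\pi_i\pi_j$ is a fixed positive multiple of $a^0_{ij}$ within a copy, and it is negative across copies.

By induction, each copy uses only its own labels, and Locale acts on it by the \emph{plain update}: $v_i$ becomes the normalization of $\topk(\sum_ja^0_{ij}v_j)$. We call $\sum_ja^0_{ij}v_j$ the \emph{field} at $i$. Plain updates never decrease the coverage in $H$. For any matrix that is block diagonal over the copies, $Q$ equals $1-1/h$ times the average coverage of its blocks in $H$. So it suffices to study coverage under plain updates, and then take $h$ large.

\paragraph{The graph.}
Let $q=\lfloor s/2\rfloor$, $\ell=\lceil\log^2q\rceil$ and $N=q^{10}$. Set
\[
 \beta=\ell^{-1},\quad \eta=\ell^{-6},\quad \varphi=\eta/\beta=\ell^{-5},\quad \mu=\frac\eta8,\quad \tau_0=\frac\mu{16\ell},\quad \kappa=\frac{4\ell}{\mu q}.
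\]
All inequalities below are for large $s$. The bound on $k$ gives $\sqrt k\le q\ell^{-21}$. Since $\eta\tau_0/(16\kappa)=2^{-16}q\ell^{-20}$, this implies
\begin{equation}\label{eq:crowd}
 4\kappa<\frac{\eta\tau_0}{4\sqrt k}.
\end{equation}

The graph $H$ has $q$ \emph{columns}. Each column consists of a \emph{core} of $N$ nodes and of $N$ \emph{pairs} of \emph{outer} nodes. The $r$-th \emph{row} consists of the $r$-th pair of every column. The nonzero weights are:
\begin{itemize}[nosep]
\item $\beta/N$ between two nodes of the same core;
\item $\eta/N$ between a core node and an outer node of the same column;
\item $\mu$ between the two nodes of a pair, which we call partners;
\item $1/q$ between nodes in different pairs of the same row.
\end{itemize}
Edges of the last type carry a fraction $1-O(1/\ell)$ of the weight. Taking the rows as communities and the core nodes as singletons proves (i) for $h\ge\ell$.

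For (ii), we show that with probability $1-O(q^{-5})$, nodes in different columns eventually have disjoint supports forever. Their coverage is then $O(1/\ell)$, and by monotonicity it is $O(1/\ell)$ at all times.

\paragraph{The update order.}
Generate the order by independent rate-one Poisson clocks, and update a node when its clock rings. Let $S_c$ be the support of the vector produced by the first core ring in column $c$. With probability $1-O(q^{-5})$, all of the following hold.
\begin{enumerate}[label=(E\arabic*),nosep]
\item Every node rings in each of the $\ell$ \emph{epochs} $[j\ell,(j+1)\ell)$, $0\le j<\ell$.
\item By time $\tau_0$, each core has at least $\tau_0N/2$ updated nodes, each pair has rung at most $\ell$ times, and each row has rung at most $4q\tau_0$ times.
\item Each column rings at most $4N\ell^2$ times before time $\ell^2$. For $\ell\le u\le N$, its first $u$ rings hit at least $u/10$ distinct core nodes.
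\item In each column $c$, the first $q^2$ core rings hit distinct nodes. Those after the first avoid the nodes whose initial label lies in $S_c$.
\end{enumerate}
The first three events fail with probability at most $q^{O(1)}e^{-\Omega(\ell)}$, by Chernoff and union bounds. For (E3), note that a ring in a column hits a new core node with probability at least $0.3$ until $N/10$ core nodes have been hit. Event (E4) fails with probability at most $q\cdot q^2(q^2+k)/N\le2q^{-5}$, because the later core rings are uniform and independent of $S_c$.

The rest of the proof is deterministic. The \emph{index} of a ring is its position among the rings of its column. Consider a core ring of index $u$ before time $\ell^2$, and let $J$ be the number of other nodes of that core that have already been updated. By (E3),
\begin{equation}\label{eq:index}
 u\le40\ell^2(J+1)\le80\ell^2\max(J,1).
\end{equation}

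\paragraph{Two invariants.}
A label is \emph{native} to a pair in column $c$ if it is the initial label of one of its two nodes, or if $S_c$ is already defined and contains it. All other labels are \emph{foreign} to the pair. For a nonnegative unit vector $v$ whose support $S$ has size $k$, define its defect $\df(v)=1-\sqrt k\min_{t\in S}v_t$. Let $\delta=81\ell^2\varphi$. We prove the following up to time $\ell^2$, by induction over the rings.
\begin{enumerate}[label=(\Alph*),nosep]
\item Once defined, $S_c$ consists of $k$ initial labels of core $c$. A core ring of index $u$ in column $c$ produces a vector with support $S_c$ and defect at most $\delta(1+160\ell^2\log u)$.
\item At an outer node, every foreign label has weight at most $\kappa$.
\end{enumerate}
By (E3), the bound in (A) is $O(\log q/\ell)\le1/2$. So an updated core node gives weight at least $1/(2\sqrt k)$ to every label in $S_c$.

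\paragraph{An outer node rings.}
Let $t$ be a foreign label, and let $v'$ be the partner's vector. The core contributes at most $\eta/N\le1/q$ to the field at $t$. At most one pair in the row has $t$ as a native label. Every other node of the row gives $t$ weight at most $\kappa$ if it has been updated, and weight zero otherwise. If $R$ nodes of the row have been updated, the field at $t$ is therefore at most
\[
 \mu v'_t+(3+R\kappa)/q .
\]

Before time $\tau_0$, (E2) gives $R\kappa\le1$. The truncated field has norm at least $\mu$, because the field dominates $\mu v'$ and $\card(v')\le k$. So the new weight of $t$ is at most $v'_t+4/(\mu q)$. The pair rings at most $\ell$ times in this period, so (B) holds.

After time $\tau_0$, the field at $t$ is at most $\mu\kappa+3/q+2\kappa\le4\kappa$. By (E2) and (A), each of the $k$ labels in $S_c$ has field at least $\eta\tau_0/(4\sqrt k)$. By \eqref{eq:crowd}, no foreign label is selected, and (B) holds again.

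\paragraph{A core node rings: the support.}
Let $u$ and $J$ be as in \eqref{eq:index}, and divide the field by $\beta/N$. It becomes the sum of the other vectors of the core, plus $\varphi$ times the sum of the outer vectors of the column. At most $u$ of these outer nodes have been updated.

At the first core ring, the initial labels of the other $N-1$ core nodes have field at least $1$. By (B), every other label has field at most $\varphi(2+u\kappa)<1$. So $S_c$ consists of $k$ initial labels of other nodes of this core.

At a later core ring, $J\ge1$ by (E4). A label outside $S_c$ receives at most $1$ from its original core node, or at most $2\varphi$ from its original pair, and at most $\varphi u\kappa$ from the other nodes. By \eqref{eq:index} and \eqref{eq:crowd}, its field is at most
\[
 1+\varphi u\kappa<1+\frac J{4\sqrt k}.
\]
Call the ring \emph{early} if it is among the first $q^2$ rings of this core. At an early ring, every label in $S_c$ is still held with weight $1$ by its original node, which is not the ringing node. So its field is at least $1+J/(2\sqrt k)$. At any other ring, $J\ge q^2-1\ge4\sqrt k$, and its field is at least $J/(2\sqrt k)\ge1+J/(4\sqrt k)$. In both cases the new support is $S_c$.

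\paragraph{A core node rings: the defect.}
On $S_c$, write the field as $\sum_jv_j+\chi\mathbf 1+\xi$. Here $j$ ranges over the $J$ other updated core nodes, and $\chi$ is $1$ at an early ring and $0$ otherwise. The remainder satisfies $\xi\ge0$ and
\[
 \norm\xi\le\varphi u+(1-\chi)\sqrt k\le\delta\max(J,1).
\]
The norm of this field is at most $J+\chi\sqrt k+\norm\xi$. Its smallest entry, multiplied by $\sqrt k$, is at least $\sum_j(1-\df(v_j))+\chi\sqrt k$. So the new defect is at most
\[
 \frac{\sum_j\df(v_j)+\norm\xi}{J+\chi\sqrt k+\norm\xi}\le\delta+\frac{\sum_j\df(v_j)}{\max(J,1)} .
\]
This proves (A) when $J=0$. For $J\ge1$, the vectors $v_j$ were produced at distinct indices below $u$, whose mean is at most $u-J/2$. By concavity and \eqref{eq:index}, the mean of their logarithms is at most $\log u-1/(160\ell^2)$. The induction hypothesis then bounds the mean defect by $160\delta\ell^2\log u$. This proves (A) and completes the induction.

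\paragraph{The labels of the pairs disappear.}
After the first epoch, all core nodes have been updated. At an outer node, each label in $S_c$ then has field at least $\eta/(2\sqrt k)$, and the truncated field has norm at least $\eta/2$.

Let $t$ be an initial label of the node's own pair. It is foreign to the rest of the row, so its field is at most $\mu v'_t+2\kappa$. Its new weight $v^+_t$ therefore satisfies $v_t^+\le v'_t/4+4\kappa/\eta$, and hence
\[
 v^+_t-6\kappa/\eta\le\tfrac14\big(v'_t-6\kappa/\eta\big).
\]
By (E1), the largest excess of this weight over $6\kappa/\eta$ in the pair shrinks by a factor of $4$ in each epoch after the first. Throughout the last epoch, the weight is thus at most $6\kappa/\eta+4^{2-\ell}\le7\kappa/\eta$. The field at $t$ is then below $4\kappa$, and by \eqref{eq:crowd} the label is not selected.

An outer node has degree at most $3$. It follows that at time $\ell^2$, every node of column $c$ has support exactly $S_c$, with all weights at least $\alpha=\eta/(6\sqrt k)$.

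\paragraph{This state persists.}
Consider any later update in column $c$. On $S_c$, the field is a nonnegative combination of vectors from this column, with total coefficient at least $\eta$. So every label in $S_c$ has field at least $\eta\alpha\ge\ell^9/(6q)$. Every other label has field at most $2/q$. The new support is therefore $S_c$.

The norm of the combination is at most its total coefficient, so the new weights are again at least $\alpha$. By induction, different columns keep disjoint supports forever, which proves (ii). \qed

\section{Proof of Proposition~\ref{prop:time}}\label{proof:time}
Let $H$ have $s$ nodes, a perfect matching of weight $1-\epsilon$, and weight $\epsilon/(s-2)$ between all other distinct nodes. Every degree is $1$. Take the graph $H^{[h]}$ from Appendix~\ref{proof:lower} with $h\ge4/\epsilon$. The partition into copies has modularity $1-1/h$.

Fix a copy, and let $Z$ be the sum of its vectors. The truncated field at a node has norm at least $1-\epsilon$, because of its matching edge. So $v_i^+\le\sum_ja^0_{ij}v_j/(1-\epsilon)$ entrywise, and $\sum_iv_i^+\le Z/(1-\epsilon)$. Since $Z\ge0$ and $\norm{v_i^+-v_i}^2\le2$,
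\[
 \sum_i\big(\norm{Z+v_i^+-v_i}^2-\norm Z^2\big)\le4\epsilon\norm Z^2+2s .
\]
Each random update therefore multiplies $\bE\norm Z^2+s/(2\epsilon)$ by at most $1+4\epsilon/n$. Initially $\norm Z^2=s$, so after $T$ sweeps $\bE\norm Z^2\le(s/\epsilon)e^{4\epsilon T}$. The coverage of the copy is at most $1-\epsilon+\epsilon\norm Z^2/(s(s-2))$. Averaging over the copies gives the result. \qed

\end{document}
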